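# Convergence Laws for Graph Neural Networks That Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) that aggregate by averaging become constant on large random graphs. The argument breaks down once a network can sum, subtract and compare, and earlier laws for such networks assume that no comparison is ever close. We remove this assumption. On the sparse Erdős–Rényi graph $\mathrm{ER}(n,c/n)$ with finitely many feature values, for almost every $c$, the output of every ReLU network with rational weights, sum aggregation and global readout converges in distribution. The limit need not be constant. The law holds for a term language containing first-order logic with polynomial comparisons of counts in one free variable. Both conditions on the graph matter: one network diverges for a comeagre set of $c$, and another diverges in the logarithmic, root growth and dense regimes. For saturating activations we prove convergence for every $c$. On directed random graphs with edge probability $\kappa n^{-\alpha}$, for every $\alpha\ge0$, we prove that these networks converge along residue classes of $n$.

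## 1 Introduction

Adam-Day, Benedikt, Ceylan and Finkelshtein [1] proved that GNNs built from weighted means and Lipschitz functions are asymptotically constant on many random graph models. This bounds what such networks can express uniformly. They name two ways out of their framework: sum aggregation and linear inequalities. Both are present in standard architectures, since a ReLU network with sum aggregation can compare integer counts exactly.

The difficulty is cancellation. When two counts agree to first order, their comparison is decided by random fluctuations. A network can broadcast the difference, use it to define new sets of nodes, count those, and repeat. We ask: *does any limit law survive when a network is free to exploit its own fluctuations?*

We show that convergence in distribution survives, and that what obstructs it is arithmetic. In sparse graphs the obstruction is rational approximation of the limiting densities. In denser directed graphs, for saturating networks, it is the residue of $n$ modulo a fixed integer.

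**Scope of the results.** Features take finitely many values and weights are rational, which includes floating-point weights. We impose no non-degeneracy condition, and no bound on depth, width or the number of readouts.

**Contributions.**

- We introduce a term language with sums, products and thresholds (Section 4), and prove a convergence law for it on $\mathrm{ER}(n,c/n)$ for almost every $c$ (Theorem 5.1). This covers ReLU GNNs and extends Lynch's first-order law [15] to a logic with counting (Corollary 5.2).
- For saturating GNNs we prove convergence for every $c$, and a modular convergence law on directed random graphs of every polynomial density (Theorem 5.3).
- We show that the null set, the sparsity assumption and the modulus cannot be removed (Theorem 5.4).

## 2 Related work

**Convergence of GNNs.** Adam-Day, Iliant and Ceylan [3] prove a zero-one law for sum-aggregation GNNs on dense graphs. They require saturating activations and weights that keep every pre-activation from cancelling to first order. The law of [1] allows all weights, but only averaging. Adam-Day, Benedikt and Larrauri [2] add suprema, keeping the terms bounded and Lipschitz.

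**Convergence laws for languages with counting.** The closest result is that of Benedikt and Zhukovskii [6], who prove concentration for a language with summation when $p$ is constant or $p=n^{-\alpha}$ with $\alpha$ irrational. Their connectives preserve relative error, which rules out general subtraction. The laws for probability quantifiers of Keisler and Lotfallah [11] and of Koponen and Weitkämper [14] exclude critical thresholds. Ghosh and Schwarzentruber [8] study asymptotic probabilities for modal logic with counting. With unrestricted comparison of cardinalities, first-order logic has no convergence law on dense graphs [10]. We know of no earlier law that allows arbitrarily nested critical comparisons.

**Other forms of convergence.** Convergence along residue classes was introduced by Kolaitis and Kopparty [13] for parity quantifiers. Fluctuations in one particular critical threshold process, majority dynamics, are analysed by Sah and Sawhney [16]. Our treatment of short cycles follows [15, 2], and our sublevel-set estimates come from metric Diophantine approximation [12].

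## 3 Preliminaries

### 3.1 Featured random graphs and convergence

In $\mathrm{ER}(n,p)$ each unordered pair of nodes is an edge independently with probability $p$. In $\overrightarrow{\mathrm{ER}}(n,p)$ each ordered pair of distinct nodes is an arc independently with probability $p$, and "neighbour" means in-neighbour. Node features are i.i.d. with finite support in $\mathbb Q^d$, and are independent of the edges.

Outputs may be unbounded, so *convergence in distribution* of a $k$-tuple refers to the compact space $[-\infty,\infty]^k$. Softmax probabilities are continuous functions of the differences between logits in this space. They therefore converge whenever those differences converge jointly. We write a.a.s. for "with probability tending to one".

### 3.2 Graph neural networks

We use layers with sum aggregation and global readout [4], which subsume those of GIN [18]:
$$h_v^{(\ell+1)}=\mathrm{MLP}^{(\ell)}\Big(h_v^{(\ell)},\ \sum_{u\in\mathcal N(v)}h_u^{(\ell)},\ \sum_u h_u^{(\ell)}\Big).$$
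The output is an affine function of the sum or the mean of the final representations. All weights are rational. A *ReLU GNN* uses ReLU activations. A *saturating GNN* uses activations that map rationals to rationals and are constant on each side of a bounded interval, such as the truncated ReLU or the step function.

## 4 Model architectures via term languages

Let $\mathcal N_r(x)$ be the set of nodes at distance between $1$ and $r$ from $x$.

**Definition 4.1.** The terms of $\mathrm{Agg}[\mathrm{Sum}]$ are generated as follows.

- The basic terms are rational constants, feature coordinates $\mathrm H_j(x)$, the indicators $E(x,y)$ and $[x=y]$, and $1/\deg(x)$.
- If $\tau$ and $\pi$ are terms, so are $\tau+\pi$, $\tau\pi$ and the indicator $[\tau>0]$.
- For any term $\tau$ and any $r\geq1$, the *local aggregates* $\sum_{y\in\mathcal N_r(x)}\tau$ and $\max_{y\in\mathcal N_r(x)}\tau$ are terms.
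- If $\tau$ has no free variable other than $y$, the *global sum* $\sum_y\tau$ is a term.
- If $\tau$ is closed, $1/\tau$ is a term.

Terms have their usual interpretation, with $1/0$ and empty maxima equal to $0$.

**Definition 4.2.** A *threshold network* has finitely many layers and finitely many node states. The initial state of a node is its feature. Let $N_a$ be the number of nodes in state $a$, and $D_a(v)$ the number of neighbours of $v$ in state $a$. The next state of $v$ is determined by its present state and the signs of finitely many integer affine forms in $(D(v),N)$. The output is a tuple of rational affine forms in the final $N$, each possibly divided by $n$.

### 4.1 What do these languages express?

**ReLU GNNs.** Since $\mathrm{ReLU}(\tau)=\tau[\tau>0]$, every ReLU GNN is a tuple of terms. One may also add mean and maximum aggregation over neighbours, messages depending on both endpoints, and multiplicative gates. Random walk encodings are iterated local sums of products of inverse degrees, so they are terms too.

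**Saturating GNNs.** These are threshold networks, as observed in [5]. If a layer takes finitely many rational values, the next pre-activations lie in $q^{-1}\mathbb Z$ for a fixed $q$. Only finitely many of these values are unsaturated.

**First-order logic with counting.** Let $\mathrm{FOC}_1$ extend first-order logic by the formulas
$$P(\#\bar y_1\varphi_1,\dots,\#\bar y_m\varphi_m)>0,$$
where $P$ is an integer polynomial, $\#\bar y\varphi$ counts the tuples satisfying $\varphi$, and the whole inequality has at most one free variable. The rule can be nested. This is the logic of Grohe and Schweikardt [9], with order as the numerical predicate.

They show that a first-order count with at most one free variable can be built, by integer arithmetic and positivity tests, from two kinds of count. These are counts of tuples within bounded distance of a root that satisfy a local formula, and their sums over all roots [9, Section 6]. Both are terms. Treating inner inequalities as new unary predicates, induction shows that the truth value of every $\mathrm{FOC}_1$ sentence is a closed term.

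## 5 Convergence theorems

**Theorem 5.1.** *Fix a feature distribution with rational probabilities. There is a Lebesgue-null set $\mathcal E\subset(0,\infty)$ such that, for $c\notin\mathcal E$, every tuple of closed $\mathrm{Agg}[\mathrm{Sum}]$ terms converges in distribution on $\mathrm{ER}(n,c/n)$.*

**Corollary 5.2.** *For $c\notin\mathcal E$, the class probabilities of every ReLU GNN converge in distribution, and the probability of every $\mathrm{FOC}_1$ sentence has a limit.*

**Theorem 5.3.** *Fix a threshold network, for example a saturating GNN.*

1. *Its output converges in distribution on $\mathrm{ER}(n,c/n)$ for every $c>0$.*
2. *There is an integer $Q$, depending only on the network, such that its output on $\overrightarrow{\mathrm{ER}}(n,\kappa n^{-\alpha})$ converges in distribution along each residue class of $n$ modulo $Q$. Here $\alpha\ge0$ and $\kappa>0$ are arbitrary, with $\kappa<1$ if $\alpha=0$.*

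Part 2 includes rational $\alpha\in(0,1)$, the exponents at which the first-order law fails for undirected graphs [17].

**Theorem 5.4.**

1. *Some threshold network converges to a fair coin on $\mathrm{ER}(n,c/n)$ for every $c>0$.*
2. *Some ReLU GNN fails to converge in distribution on $\mathrm{ER}(n,c/n)$ for a comeagre set of $c$.*
3. *Some ReLU GNN fails to converge in distribution on $\mathrm{ER}(n,p)$ whenever $p\in(0,1)$ is constant, $p=\kappa n^{-\alpha}$ with $0<\alpha<1$, or $p=\kappa\log n/n$.*
4. *Theorem 5.3(2) is false with $Q=1$.*
5. *If global sums may have a free parameter, or global maxima are allowed, Theorem 5.1 fails for every $c$.*

The proofs are in the appendices.

### 5.1 Overview of the construction for the sparse case

A term evaluates a sequence of sums of local functions, each chosen in the light of the earlier sums. Each sum either has fresh Gaussian fluctuations of order $\sqrt n$, or is determined exactly by the earlier sums and the short cycles. We can therefore evaluate the term formally over $\mathbb R(t)$, where $t$ is an infinitely large element standing for $\sqrt n$.

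The formal and actual evaluations agree if no nonzero leading coefficient is extremely small. This is a Diophantine condition on the limiting densities. Those densities are not analytic in $c$, or even continuous, because the functions being averaged jump at a dense set of parameters. We show that on each of countably many pieces they are approximated by analytic functions to every polynomial order. This suffices for a Borel–Cantelli argument.

### 5.2 Overview of the construction for the directed case

Here many scales occur. For $p=1/2$ and even $n$, about $n^{1/2}$ nodes have degree exactly $n/2$. This number fluctuates by about $n^{1/4}$, and the network can use those fluctuations to define further sets.

The sizes of the state classes form a Markov chain with binomial steps. We show that they are always finite sums of powers of $n$, with coefficients analytic in a random parameter whose law converges. The main step is an expansion, to every order, of the probability that binomials of different scales lie in a polyhedron.

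## 6 Discussion and limitations

Sum aggregation lets a GNN escape asymptotic constancy. On sparse graphs it almost never lets the network escape convergence. A property whose probability oscillates, such as having a unique node of maximum degree, thus cannot be expressed by a ReLU GNN even a.a.s., for almost every $c$.

Our language is incomparable with that of [1], which allows continuous features and softmax attention. We do not know whether any particular value, such as $c=1$, can be kept out of $\mathcal E$. We expect Theorem 5.3(2) to hold for undirected graphs, but have not proved this. Our argument uses the independence of different nodes' neighbourhoods.

## A Local statistics of sparse random graphs

Let $G\sim\mathrm{ER}(n,c/n)$, and fix constants $r$ and $A$. A function $f(G,v)$ is *local* if it depends only on the isomorphism type of the rooted featured ball $B_r(v)$ and satisfies $|f|\le A|B_r(v)|^A$. Put $S_G(f)=\sum_vf(G,v)$. Estimates in this appendix are uniform over local functions with the given $r$ and $A$. We use freely that balls of fixed radius have bounded moments of every order.

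Let $\rho_c(f)$ be the mean of $f$ at the root of the featured $\mathrm{Poisson}(c)$ Galton–Watson tree.

**Lemma A.1.**

1. *The function $c\mapsto\rho_c(f)$ is entire and uniformly bounded on discs. If $f$ and the feature probabilities are rational, so are its Taylor coefficients at $0$.*
2. *If $f$ and $f'$ agree on balls of maximum degree at most $\Delta$, then $|\rho_c(f)-\rho_c(f')|\le C(C^\Delta/\Delta!)^{1/2}$, locally uniformly in $c>0$.*
3. $\mathbb ES_G(f)=n\rho_c(f)+o(\sqrt n)$.

*Proof.* We have $\rho_c(f)=\sum_Ta_Tf(T)c^{|T|-1}e^{-ck_T}$. Here $T$ ranges over rooted featured trees of depth at most $r$, and $k_T$ counts nodes of depth less than $r$. The weight $a_T$ is a rational multiple of a product of feature probabilities.

A Poisson tree of bounded depth has all exponential moments, so the series converges uniformly on discs. Only finitely many trees contribute to each Taylor coefficient. This gives part 1.

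Part 2 follows from the Poisson tail bound and Cauchy–Schwarz. For part 3, the breadth-first coupling of $B_r(v)$ with the tree fails with probability $O(1/n)$, and we apply Hölder's inequality. ∎

The *core* of $G$ is the featured subgraph induced by the nodes within distance $4r+4$ of a cycle of length at most $4r+4$. Short cycles have asymptotically Poisson counts and carry independent Galton–Watson trees. Hence $\mathbb P(\mathrm{core}\cong K)\to q_K$ for each $K$, with $\sum_Kq_K=1$ [15, 2].

Call $f$ *null* if $S_F(f)=0$ for every finite featured forest $F$.

**Lemma A.2.** *If $f$ is null and $G$ has core $K$, then $S_G(f)=S_K(f)$.*

*Proof.* Delete the edges outside the core one at a time. The change in $S(f)$ caused by deleting an edge can be computed in the subgraph induced by the nodes within distance $2r$ of its endpoints. That subgraph is a forest, since otherwise it contains a cycle of length at most $4r+3$ and the edge lies in the core. So each change is zero. What remains is $K$ together with isolated nodes, on which $f$ vanishes. ∎

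**Lemma A.3.** *The quantity $n^{-1}\mathrm{Cov}(S_G(f),S_G(f'))$ converges uniformly to a limit $\sigma(f,f')$. If $\sigma(f,f)=0$, then $f$ is a constant plus a null function.*

*Proof.* Let $X_i$ consist of the feature of node $i$ and its edges to earlier nodes. These variables are independent. The Efron–Stein inequality for them gives $\mathrm{Var}\,S_G(f)=O(n)$. It also shows that the part of $f$ supported on balls with more than $L$ nodes has variance at most $\varepsilon_Ln$, where $\varepsilon_L\to0$.

It thus suffices to treat indicators of two fixed balls. Their first and joint moments are finite sums of constant multiples of $(n)_k(c/n)^e(1-c/n)^{an+b}$. So their covariance is $a'n^2+b'n+O(1)$, and the variance bound forces $a'=0$.

Now suppose $f$ is not a constant plus a null function. If $f$ takes two values on isolated nodes, their features alone contribute variance $\Omega(n)$. Otherwise there are two featured trees such that joining them by a particular edge changes $S(f)$ by some $b\ne0$.

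Write $G=G_0\cup G_1$ with independent edge sets, where $G_1$ has edge probability $\varepsilon/n$ and $G_0$ carries the features. A.a.s. at least $\eta n^2$ pairs $e$ join two components of $G_0$ in the prescribed way, where $\eta>0$ is independent of $\varepsilon\le c/2$.

For such a pair, $D_e=S_{G+e}(f)-S_{G-e}(f)$ equals $b$ unless another edge of $G_1$ touches the two components. That has probability $O(\varepsilon)$, and $\mathbb ED_e^4=O(1)$. Bessel's inequality for the edge indicators of $G_1$, summed over these pairs, gives
$$\mathrm{Var}\,S_G(f)\ge\frac{\varepsilon}{2n}\,\mathbb E\sum_e\mathbb E[D_e\mid G_0]^2\ge\frac{\varepsilon n}{2}\Big(\frac{\eta b^2}{4}-O(\sqrt\varepsilon)\Big).$$
For small $\varepsilon$ this is $\Omega(n)$. ∎

**Lemma A.4.** *Let $W=(S_G(f)-\mathbb ES_G(f))/\sqrt n$, and let $\mathcal K$ be the event that the core is $K$. For all real $u$,*
$$\mathbb E[\mathbf 1_{\mathcal K}e^{\mathrm iuW}]=\mathbb P(\mathcal K)\,e^{-u^2\mathrm{Var}(W)/2}+O\big((1+|u|)^3n^{-1/3}\big).$$

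*Proof.* We write $\tilde O$ for bounds up to powers of $\log n$. Outside an event of probability $n^{-\omega(1)}$, all degrees are at most $\log n$, even after adding the edges from two resampled variables. Since $S_G(f)$ is polynomially bounded, we may ignore this event.

Let $d_i$ be the martingale differences of $S_G(f)$ for $X_1,\dots,X_n$. Then $d_i=\tilde O(1)$. Put $V_i=\mathbb E[d_i^2\mid X_{<i}]$.

For $j<i$, the second difference of $S_G(f)$ under resampling $X_i$ and $X_j$ vanishes unless $i$ and $j$ are within distance $2r$ in the union of the graphs involved. Given $X_{<i}$ and the new $X_j$, this has probability $\tilde O(1/n)$. To see this, count paths from $j$ to $i$: the last edge is unexposed and has a prescribed endpoint. So resampling $X_j$ changes $V_i$ by $\tilde O(1/n)$. By Efron–Stein, $\mathrm{Var}\,V_i=\tilde O(1/n)$.

Let $Y_i=\mathbb P(\mathcal K\mid X_{\le i})$. Resampling $X_i$ changes the core with probability $O(1/n)$, so $\mathbb E|Y_i-Y_{i-1}|=O(1/n)$.

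Put $M_i=n^{-1/2}\sum_{j\le i}d_j$ and $a_i=\mathbb E[Y_ie^{\mathrm iuM_i}]$. Since $Y$ is a martingale,
$$a_i=\mathbb E[Y_{i-1}e^{\mathrm iuM_i}]+\mathbb E\big[(Y_i-Y_{i-1})(e^{\mathrm iuM_i}-e^{\mathrm iuM_{i-1}})\big].$$
The second term is $\tilde O(|u|n^{-3/2})$. Expanding the first to second order in $d_i$ gives
$$a_i=e^{-u^2\mathbb EV_i/(2n)}a_{i-1}+\tilde O\big((1+|u|)^3n^{-3/2}\big).$$
Iterating over $i$ proves the lemma. ∎

## B Proof for the sparse case

### B.1 From terms to adaptive sums

The *height* $\mathrm{ht}(P)$ of an integer polynomial is the largest absolute value of a coefficient.

A *scheme* of length $R$ has a set $\mathcal P$ of integer polynomials of degree at most some $D$. For each $1\le i\le R$ and each tuple $x=(x_0,\dots,x_{i-1})$ in an ordered field, it gives a rational-valued local function $f_i^x$, with $r$ and $A$ fixed throughout. We require:

> **(S)** The restriction of $f_i^x$ to balls of maximum degree at most $\Delta$ is determined by the signs of $P(x)$, for those $P\in\mathcal P$ in these variables with $\mathrm{ht}(P)\le e^{A(\Delta+1)}$.

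The *run* of the scheme on $G$ is given by $s_0=n$ and $s_i=S_G(f_i^{s_{<i}})$. Its *output* is a fixed tuple of ratios $P(s)/P'(s)$, where $P,P'\in\mathcal P$ and $P'(s)>0$ in every run.

**Lemma B.1.** *Every tuple of closed terms is the output of a scheme.*

*Proof.* By induction, every term is a ratio $\tau/\pi$, where $\pi$ is closed and positive and neither part inverts a closed term. The inversion step uses $\pi\tau/(\tau^2+[\tau=0])$. A closed term $\tau$ equals $n^{-1}\sum_y\tau$. So it suffices to express each global sum, from the innermost outwards, as a fixed integer polynomial in a run.

Consider $\sum_y\tau(y)$, where the inner global sums are already polynomials in $s_0,\dots,s_i$. Replace these entries by indeterminates and evaluate $\tau$ symbolically over $\mathbb Q$. Resolve thresholds and maxima by evaluation at $x$, breaking ties by a fixed order on polynomials.

The result is a polynomial of bounded degree whose coefficients $f_\beta^x(G,y)$ are local functions. Append these to the scheme. Then $\sum_y\tau(y)=\sum_\beta S_G(f^s_\beta)s^\beta$ is a fixed polynomial in the extended run.

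On a ball of maximum degree at most $\Delta$, all intermediate coefficients have size polynomial in $\Delta$. Their denominators divide a fixed multiple of a fixed power of $\mathrm{lcm}(1,\dots,\Delta)=e^{O(\Delta)}$. Clearing denominators gives (S), with $\mathcal P$ the set of all integer polynomials of a sufficiently large bounded degree. ∎

### B.2 The formal run

Order $\mathbb R(t)$ so that $t$ exceeds every real number. Given $c>0$, $z\in\mathbb R^R$ and a core $K$, set $f_0=1$ and $\hat s_0=t^2$. For $i\ge1$ put $f_i=f_i^{\hat s_{<i}}$ and $\rho_i=\rho_c(f_i)$.

Call $i$ *new* if $f_i$ is outside the rational span of $f_0,\dots,f_{i-1}$ modulo null functions. In this case set
$$\hat s_i=\rho_it^2+z_it.$$
Otherwise write uniquely $f_i=\sum_ja_{ij}f_j+g_i$, where $j$ ranges over $0$ and the earlier new indices, and $g_i$ is null. Set
$$\hat s_i=\sum_ja_{ij}\hat s_j+S_K(g_i).$$
We call the numbers $a_{ij}$ and $S_K(g_i)$ the *rational data*. The construction is Borel in $(c,z)$.

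Let $\omega(z,K)$ be the limit as $t\to\infty$ of the output ratios evaluated at $\hat s$, with value $0$ for a zero denominator.

Let $\Sigma^z$ be the $R\times R$ block matrix with entries $\sigma(f_i,f_j)$ on the new indices and the identity on the others. Rational vectors that are independent over $\mathbb Q$ are independent over $\mathbb R$. So Lemma A.3 shows that $\Sigma^z$ is positive definite.

Let $\phi_K(z)$ be the density of $N(0,\Sigma^z)$ evaluated at $z$. The leading $i\times i$ block of $\Sigma^z$ depends only on $z_{<i}$. Integrating out $z_R,\dots,z_1$ in turn therefore gives $\int\phi_K=1$.

For $P\in\mathcal P$, substituting the formulas above gives
$$P(\hat s)=\sum_kP_k(\rho,z)\,t^k.$$
The $P_k$ are rational polynomials of degree at most $D$. For fixed rational data they have bounded denominators and coefficients of size $O(\mathrm{ht}(P))$.

Call $(c,z,K)$ *good* if there is $\Gamma$ such that, for all $P\in\mathcal P$ and all $k$,
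$$P_k(\rho,\cdot)\equiv0\qquad\text{or}\qquad|P_k(\rho,z)|\ge\Gamma^{-1}\mathrm{ht}(P)^{-\Gamma}.\tag{1}$$

**Proposition B.2.** *Fix $c$. Suppose that for every $K$, almost every $z$ gives a good triple. Then the output converges in distribution to $\omega(z,K)$, where $K$ has law $(q_K)$ and, given $K$, the vector $z$ has density $\phi_K$.*

*Proof.* Fix $K$. Let $\mathcal A_\Gamma$ be the set of $z$ satisfying (1) and the following bounds:

- $|z|\le\Gamma$ and $\Sigma^z\succeq\Gamma^{-1}I$;
- the rational data have numerators and denominators at most $\Gamma$ in absolute value;
- the maps $F\mapsto S_F(f_i)$, for $i$ zero or new, are already linearly independent on forests with at most $\Gamma$ nodes.

These sets increase to a set of full measure. Fix $\Gamma$, and put
$$h=n^{-1/(6(R+3))},\qquad\Delta_n=\lceil3\log n/\log\log n\rceil.$$
The maximum degree exceeds $\Delta_n$ with probability $O(1/n)=o(h^R)$.

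For $z\in\mathcal A_\Gamma$, define a random vector $Z^z$ using the functions of the formal run at $z$. If $i$ is new, let $Z^z_i=(S_G(f_i)-n\rho_i)/\sqrt n$. Otherwise let $Z_i^z$ be the $i$th entry of one auxiliary standard Gaussian vector, independent of $G$.

**Step 1: the actual run follows the formal run.** Suppose that $G$ has core $K$, that its maximum degree is at most $\Delta_n$, and that $\|Z^z-z\|_\infty\le h$. Put $s'_i=S_G(f_i)$. By Lemma A.2,
$$P(s')=\sum_kP_k(\rho,Z^z)\,n^{k/2}.$$

Let $\mathrm{ht}(P)\le e^{A(\Delta_n+1)}=n^{o(1)}$. If every $P_k(\rho,\cdot)$ vanishes identically, then $P(s')$ and $P(\hat s)$ are both zero. Otherwise take the largest $k$ for which it does not. By (1),
$$|P_k(\rho,z)|\ge n^{-o(1)},\qquad n^{-k/2}P(s')=P_k(\rho,z)+O(hn^{o(1)}).$$
In both cases $P(s')$ and $P(\hat s)$ have the same sign.

By (S) and induction on $i$, the actual run uses functions that agree with $f_i$ on all balls of maximum degree at most $\Delta_n$, and $s=s'$. The same estimate for the output polynomials shows that the output is within $o(1)$ of $\omega(z,K)$, in any fixed metric on the compact output space. This is uniform over $\mathcal A_\Gamma$.

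**Step 2: disjoint events.** Fix a continuous function $\chi$ from the output space to $[0,1]$. Tile $\mathbb R^R$ by cubes of side $h$. In each of the $O(h^{-R})$ cubes $B$ meeting $\mathcal A_\Gamma$, choose $z_B\in B\cap\mathcal A_\Gamma$ maximising $\phi_K\,\chi(\omega)$ to within $1/n$.

Fix a smooth $\psi:\mathbb R^R\to[0,1]$, compactly supported in the open unit cube, with $\int\psi\ge1-\varepsilon$. Let $\psi_B$ be its rescaled copy on $B$. Let $E_B$ be the event that the core is $K$, the maximum degree is at most $\Delta_n$, and $\psi_B(Z^{z_B})>0$.

For large $n$ these events are disjoint. Indeed, suppose $E_B$ and $E_{B'}$ both hold. By Step 1, the two formal runs use functions that agree on balls of maximum degree at most $\Delta_n$. They have the same new indices, since these are determined by forests with at most $\Gamma$ nodes. Their values of $\rho_i$ differ by $O(1/n)$, by Lemma A.1(2). Hence $Z^{z_B}-Z^{z_{B'}}=o(h)$, which forces $B=B'$.

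**Step 3: their probabilities.** We have $\int|\hat\psi_B(u)|(1+|u|)^3\,du=O(h^{-3})$. Apply Fourier inversion and Lemma A.4 to linear combinations of the $f_i$. The error is $O(h^{-3}n^{-1/3})=o(h^R)$. With Lemmas A.1(3) and A.3 we obtain, uniformly in $B$,
$$\mathbb P(E_B)\ge h^R\big((1-\varepsilon)q_K\phi_K(z_B)-o(1)\big).$$

Multiply by $\chi(\omega(z_B,K))$ and sum over $B$. Then let $\varepsilon\to0$ and $\Gamma\to\infty$, and sum over $K$. This gives
$$\liminf_n\mathbb E\chi(\text{output})\ge\sum_Kq_K\int\phi_K(z)\,\chi(\omega(z,K))\,dz.$$
The measure on the right has total mass one. Applying the bound to $1-\chi$ gives the matching upper bound. ∎

### B.3 Almost every parameter is good

We use the following standard fact [12, Section 3]. If $\mathcal V$ is a finite-dimensional normed space of real-analytic functions on $\mathbb R^m$, and $I$ is a compact box, then there is $C$ such that
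$$\mathrm{Leb}\{x\in I:|u(x)|\le\varepsilon\|u\|\}\le C\varepsilon^{1/C}\qquad(0\ne u\in\mathcal V,\ \varepsilon>0).\tag{2}$$

**Proposition B.3.** *If the feature probabilities are rational, then for every $K$, almost every $(c,z)$ gives a good triple.*

*Proof.* Consider the following property.

> $(\ast_i)$ There is $\Gamma$ such that every integer polynomial $F$ of degree at most $D$ satisfies $F(\rho_1,\dots,\rho_i,\cdot)\equiv0$ or $|F(\rho_1,\dots,\rho_i,z)|\ge\Gamma^{-1}\mathrm{ht}(F)^{-\Gamma}$.

Property $(\ast_R)$ implies (1). Property $(\ast_0)$ holds for almost every $z$, by (2) and Borel–Cantelli. Fix such a $z$ and a compact interval $I\subset(0,\infty)$. By Fubini's theorem, it suffices to show that $(\ast_i)$ holds for almost every $c\in I$ satisfying $(\ast_{i-1})$.

Write $f_j^{[b]}$ for the functions of the formal run at parameter $b$, and put
$$\rho(c;b)=\big(\rho_c(f_j^{[b]})\big)_{1\le j\le i}.$$
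This is analytic in $c$. Our task concerns the diagonal $\rho(c;c)$.

**Step 1: freezing the functions.** Fix $b$. Let $\mathcal R_b$ be the rational vector space of polynomials $F$ of degree at most $D$ such that $F(\rho(c;b),\cdot)\equiv0$ for all $c$.

Consider the monomials of degree at most $D$ in $\rho(c;b)$ as functions of $c$, and choose from them a basis $m_1,\dots,m_\ell$ of their rational span. Their Taylor coefficients are rational, by Lemma A.1(1), so they are also independent over $\mathbb R$. For an integer polynomial $F$ we can write
$$F(\rho(c;b),z)=\sum_jF_j(z)\,m_j(c).$$
Here the $F_j$ are rational polynomials with bounded denominators and coefficients of size $O(\mathrm{ht}(F))$.

If $F\notin\mathcal R_b$, some $F_j$ is nonzero, and $(\ast_0)$ bounds $|F_j(z)|$ from below. So (2) gives a constant $\Gamma$, depending on $b$, such that for all such $F$ and all $\varepsilon\le1$,
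$$\mathrm{Leb}\{c\in I:|F(\rho(c;b),z)|\le\varepsilon\}\le\Gamma\,\mathrm{ht}(F)^\Gamma\varepsilon^{1/\Gamma}.\tag{3}$$

**Step 2: countably many pieces.** Group the points $b\in I$ satisfying $(\ast_{i-1})$ according to:

- the new indices and rational data below $i$;
- the rational space of polynomials in the first alternative of $(\ast_{i-1})$;
- the space $\mathcal R_b$;
- the least integer $\Gamma$ serving in both $(\ast_{i-1})$ and (3).

There are countably many groups. Fix one, $J$, and write $\mathcal R$ for its common space $\mathcal R_b$. We claim that, for every $L$,
$$|\rho(c;c)-\rho(c;b)|=O_L(\delta^L)\qquad(b,c\in J,\ |b-c|\le\delta).\tag{4}$$

We show by induction on $j\le i$ that, for small $\delta$, the functions $f_j^{[b]}$ and $f_j^{[c]}$ agree on balls of maximum degree at most $\eta_j\log(1/\delta)$, for some $\eta_j>0$.

Suppose this holds below $j$. By Lemma A.1, the first $j-1$ entries of $\rho(b;b)$ and $\rho(c;c)$ differ by $O(\delta)$. For a test $P(\hat s_{<j})$, the polynomials $P_k$ are the same in the two runs, and the same ones vanish identically in $z$. Each of the others has modulus $\Omega(\mathrm{ht}(P)^{-\Gamma})$ and differs between the runs by $O(\mathrm{ht}(P)\delta)$.

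The signs therefore agree whenever $\mathrm{ht}(P)\le\delta^{-1/(2\Gamma+2)}$, and (S) completes the induction. Lemma A.1(2) now gives (4), because $C^\Delta/\Delta!$ decays faster than every exponential.

**Step 3: returning to the diagonal.** Take an integer polynomial $F\notin\mathcal R$ and a sufficiently small $\varepsilon\le\mathrm{ht}(F)^{-2}$. Cover $I$ by $O(1/\delta)$ intervals of length $\delta=\varepsilon^{1/(2\Gamma)}$. In each interval meeting $J$, choose one point $b\in J$.

By (4) with $L=4\Gamma$, every $c\in J$ in that interval satisfies
$$|F(\rho(c;c),z)-F(\rho(c;b),z)|=O(\mathrm{ht}(F)\varepsilon^2)\le\varepsilon.$$
Applying (3) once for each interval, we find that
$$\{c\in J:|F(\rho(c;c),z)|\le\varepsilon\}$$
has outer measure $O(\mathrm{ht}(F)^\Gamma\varepsilon^{1/(2\Gamma)})$.

Take $\varepsilon=\mathrm{ht}(F)^{-L'}$ with $L'$ large. These bounds are then summable over $F$, so almost every $c\in J$ lies in only finitely many of the sets. Letting $\varepsilon\to0$ for each single $F\notin\mathcal R$ shows also that $F(\rho(c;c),z)\ne0$ almost everywhere on $J$. Polynomials in $\mathcal R$ satisfy the first alternative of $(\ast_i)$. Hence $(\ast_i)$ holds almost everywhere on $J$. ∎

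**Proof of Theorem 5.1.** There are countably many tuples of terms and countably many cores. Combine Lemma B.1, Proposition B.3, Fubini's theorem and Proposition B.2. ∎

**Proof of Theorem 5.3(1).** A threshold network is a scheme whose functions are the indicators of the states in successive layers. We can take $\mathcal P$ to consist of finitely many linear forms, each shifted by an arbitrary integer.

Fix $c$, $z$ and $K$. As $P$ ranges over $\mathcal P$:

- $P_2$ does not involve the second argument and takes finitely many values;
- $P_1$ ranges over finitely many rational linear forms in $z$;
- $P_0$ is a rational number with bounded denominator.

So (1) holds whenever the coordinates of $z$ are linearly independent over $\mathbb Q$. Proposition B.2 therefore applies for every $c$. ∎

## C Proof for the directed case

Throughout this appendix $p=\kappa n^{-\alpha}$.

### C.1 The chain of class sizes

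Simulate the network by a fixed number $T$ of binary splits, starting from a single class containing all nodes. The first splits separate the feature values. Each later split divides one class by an integer affine inequality in $(D(v),N)$. From now on these vectors are indexed by the current classes. Counts for earlier classes are sums of their entries.

Membership in class $j$ is thus specified by a feature value and a system $\mathcal S_j$ of integer linear inequalities in $(D(v),N)$. Let $q_j(N)$ be the probability that independent variables $D_a\sim\mathrm{Bin}(N_a-\mathbf 1_{a=j},p)$ satisfy $\mathcal S_j$.

By induction on the splits, the process produces a given labelled partition exactly when every node meets the conditions of its assigned class, computed for that partition. Each node's conditions involve only its own feature and incoming arcs. These are therefore independent across nodes, even after conditioning on the partition.

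So when $j$ splits into $j'$ and $j''$, conditionally on the past,
$$N_{j'}\sim\mathrm{Bin}\big(N_j,\ q_{j'}(N)/q_j(N)\big).\tag{5}$$
For a feature split the success probability is a constant.

The number $q_j(N)$ is unchanged when the coordinates are refined, so it is the product of the ratios along the history of $j$. A split with ratio below $n^{-2}$ creates a nonempty class with probability at most $1/n$. Hence, a.a.s.,
$$q_j(N)\ge n^{-2T}\quad\text{for every nonempty class }j.\tag{6}$$

### C.2 Binomial probabilities of polyhedra

An *expansion* on an open box is a finite sum $\sum_\gamma n^\gamma g_\gamma(z)$ with real exponents and real-analytic coefficients. Boxes of dimension zero are allowed. We say that a statement holds *locally* if it holds uniformly on a neighbourhood of almost every point, for large $n$.

A nonzero analytic function has a null zero set. So a nonzero expansion is locally $(1+o(1))n^\gamma g(z)$ with $g$ nonvanishing. Its reciprocal, and its square root if it is positive, are locally expansions up to any polynomial error. On the points where an expansion takes integer values, it is locally either constant or divergent at a power rate.

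**Lemma C.1.** *For each system $\mathcal S_j$ there is an integer $Q$ with the following property. Let $N(n,z)$ be a vector of expansions. Fix $L$ and a residue vector modulo $Q$. Then locally $q_j(N)$ equals an expansion plus $O(n^{-L})$, at the points where $N$ is a vector of class sizes with those residues and $N_j\geq1$.*

*Proof.* Absorb the shift $\mathbf 1_{a=j}$ into $N$, and write $x$ for a value of $D$. Locally, each variance $v_a=p(1-p)N_a$ is either bounded or of order $n^{2\gamma_a}$ with $\gamma_a>0$. Call the coordinate $a$ *discrete* in the first case and *continuous* in the second. For discrete $a$ put $y_a=x_a$ and $\gamma_a=0$. For continuous $a$ put $y_a=(x_a-pN_a)n^{-\gamma_a}$.

A *kernel* is a function $\Phi(z,y)$ that is holomorphic for $z$ in a complex neighbourhood and for the continuous $y_a$ in a strip around the real axis, and is $O(e^{-\delta|y|})$ there for some $\delta>0$. We may shrink the neighbourhood, the strip and $\delta$ finitely often. Kernels are then closed under differentiation and under multiplication by polynomials in $y$.

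**Point probabilities.** Up to any polynomial error, $\mathbb P(D=x)$ is a finite sum of powers of $n$ times kernels. For a continuous coordinate, this follows by Taylor expansion from the classical local expansion
$$\mathbb P(D_a=x_a)=v_a^{-1/2}e^{-w^2/2}\sum_{k<m}v_a^{-k/2}\Pi_k(w,p)+O(v_a^{-m/2}).$$
Here $w=(x_a-pN_a)/\sqrt{v_a}$, the $\Pi_k$ are polynomials, and the error is uniform in $x_a$ and $p$.

For a discrete coordinate with $\alpha=0$, the size $N_a$ is constant. For a discrete coordinate with $\alpha>0$, expand
$$\frac{(1-p)^{N_a-x_a}}{x_a!}\prod_{k<x_a}(pN_a-kp)$$
around the limit of $pN_a$. The factorial gives the required decay.

Including the bounds $0\le x_a\le N_a$ in the system leaves only polynomially many points. So it suffices to expand the sum of one kernel over a set defined by linear inequalities and congruences in $(x,N)$.

**Summing out a continuous coordinate.** Choose a continuous coordinate with the largest exponent, say $x_1$. Split the set according to residues and according to which bounds on $x_1$ are tightest. This gives finitely many cells. In each cell, the other variables satisfy a system of the same kind, and $x_1$ runs through an arithmetic progression of fixed difference $\ell$. Its endpoints are infinite or rational affine functions of the other variables and $N$.

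It is enough to sum over such a progression from $-\infty$ to an endpoint $u$, possibly $+\infty$. Put $\varepsilon=\ell n^{-\gamma_1}$, and let $y_*$ be the value of $y_1$ at $x_1=u$. The Euler–Maclaurin formula expresses the sum as
$$\varepsilon^{-1}\int_{-\infty}^{y_*}\Phi\,dy_1+\sum_{k<m}b_k\varepsilon^k\,\partial_1^k\Phi\big|_{y_1=y_*}+O(\varepsilon^{m-1}),$$
with universal constants $b_k$. The error decays exponentially in the remaining variables. For a finite endpoint,
$$y_*=\beta(n,z)+\sum_{a\ne1}c_an^{\gamma_a-\gamma_1}y_a,$$
where the $c_a$ are constants and $\beta$ is an expansion. By the choice of $x_1$, no exponent in the sum is positive. Locally there are two cases.

- If $\beta$ diverges at a power rate, replace $y_*$ by $\pm\infty$. By exponential decay, the total error is smaller than every power of $n$.
- Otherwise all exponents in $\beta$ are at most zero. Taylor-expand around the part of $y_*$ with exponent zero.

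In both cases we obtain, to any polynomial accuracy, a finite sum of powers of $n$ times kernels in the remaining variables. Repeat until no continuous coordinate remains.

**Summing out the discrete coordinates.** Each integer affine form of $N$ in the remaining conditions is locally constant or divergent at a power rate. Take $Q$ divisible by all the moduli that occur. For some $\eta>0$, the conditions on vectors $|x|\le n^\eta$ are then independent of $n$ and $z$. The sum of a kernel over this fixed set is analytic in $z$, and the tail beyond $n^\eta$ is negligible.

There are finitely many choices of continuous coordinates and of their order. So a single $Q$ serves for all of them. ∎

### C.3 The inductive invariant

Take $Q$ that works in Lemma C.1 for every system in the simulation. Restrict $n$ to one residue class modulo $Q$.

**Invariant.** After each split there is a countable disjoint union $\mathcal X$ of open boxes, and a point $Z_n\in\mathcal X\cup\{\partial\}$ determined by the current classes, such that:

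1. $Z_n$ converges in distribution to a law on $\mathcal X$ that is absolutely continuous on each box;
2. on each box, $N$ has fixed residues modulo $Q$ and is exactly equal to a fixed vector of expansions evaluated at $(n,Z_n)$.

Here $\partial$ is an isolated failure point.

If a statement holds locally, we may assume that it holds on every box. To arrange this, replace each box by countably many disjoint smaller boxes covering almost all of it, and send the remainder to $\partial$. Absolute continuity preserves the convergence. We also discard boxes of limiting mass zero.

**Proof of Theorem 5.3(2).** Initially $N=n$, and $\mathcal X$ is a single point. Assume the invariant, and consider a split of class $j$ on one box. If $N_j=0$ there is nothing to do.

Otherwise apply Lemma C.1 with $L=2T+2$. By (6), the leading exponent of $q_j$ is at least $-2T$. Hence the conditional means
$$\mu'=N_jq_{j'}/q_j,\qquad\mu''=N_j-\mu'$$
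are locally expansions up to $O(1/n)$. For a feature split this is immediate. After subdividing, we are in one of three cases.

- **$N_j$ is constant.** The law (5) converges, uniformly in $z$, to a binomial law depending continuously on $z$. Make one copy of the box for each value of $N_{j'}$.
- **$N_j$ diverges and one of the means is bounded.** The size of the corresponding part converges to a Poisson law whose mean is continuous in $z$, and possibly zero. Make one copy of the box for each value of that size.
- **Both means diverge.** The variance $\mu'\mu''/N_j$ is $(1+o(1))n^{2\gamma}g(z)$, with $\gamma>0$ and $g>0$. Let $\tilde\mu$ be the expansion approximating $\mu'$, and add the coordinate
$$z'=n^{-\gamma}\big(N_{j'}-\tilde\mu(n,z)\big).$$
By the binomial local limit theorem, $(z',N_{j'}\bmod Q)$ converges conditionally to an $N(0,g(z))$ variable and an independent uniform residue. Make one copy of the enlarged box for each residue.

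In each case both new sizes are exact expansions with fixed residues, and the new parameter has an absolutely continuous limit. This proves the invariant.

After the last split, each output coordinate is an expansion. Locally it therefore converges uniformly to a continuous function of $z$ with values in $[-\infty,\infty]$. Convergence of $Z_n$ gives convergence of the output. ∎

## D Proof of Theorem 5.4

Write $d(v)$ for the degree of $v$, and $M=\sum_vd(v)$. A ReLU GNN can test positivity of an integer $x$ using $\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)$. It can multiply a global quantity by $d(v)$ by summing that quantity over the neighbours of $v$.

We use a classical fact [7, Theorem 3.1], valid for the edge probabilities considered here. Let $\lambda_k$ be the expected number of nodes of degree $k=k(n)$. That number tends to infinity in probability if $\lambda_k\to\infty$. It is asymptotically Poisson if $\lambda_k$ has a finite positive limit.

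**Part 1.** Let $Y$ be twice the number of components that are paths on four nodes, minus six times the number that are stars on four nodes. The inner nodes of these paths and the centres of these stars can be recognised by threshold layers.

There are $12$ labelled paths and $4$ labelled stars on four nodes, so $\mathbb EY=0$. The statistics $n$, $M$ and $Y$ are linearly independent on forests: evaluate them on the paths with one, two and four nodes.

By Appendix A, $n^{-1/2}(M-cn,Y)$ converges to a nondegenerate centred Gaussian vector $(W_1,W_2)$. Hence $\mathbb P(Y>0)\to1/2$.

**Part 2.** Let $b(v)=\sum_{u\in\mathcal N(v)}(d(u)-1)$. A ReLU GNN can compute $b(v)n$ by two rounds of summation. It can therefore decide whether some node satisfies
$$|b(v)\,n-d(v)M|<d(v)\,|Y|.$$
Let $p_n(c)$ be the probability that it accepts. This is continuous in $c$.

Put $\theta(c)=\mathbb P(|W_1|<|W_2|)>0$. The limiting covariances are polynomials in $c$ and $e^{-c}$, so $\theta$ is continuous.

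If $c$ is rational, a.a.s. some non-isolated node has $b(v)/d(v)=c$. Thus $\liminf p_n(c)\ge\theta(c)$.

If $c$ is a quadratic irrational, then $|b-dc|=\Omega(1/d)$ for all integers $b$ and $d\ge1$. A.a.s. all degrees are at most $\log n$, and both $|M-cn|$ and $|Y|$ are at most $n^{2/3}$. Thus $p_n(c)\to0$.

For every $m$, the sets
$$\{c:\exists n\ge m,\ p_n(c)>\theta(c)/2\}\qquad\text{and}\qquad\{c:\exists n\ge m,\ p_n(c)<1/m\}$$
are therefore open and dense. On the comeagre intersection of all these sets, $\liminf p_n=0<\limsup p_n$.

**Part 3.** Let the network accept if some node satisfies $4|d(v)n-M|\le n$. The variable $M/n-(n-1)p$ is tight, and each integer within a bounded distance of $np$ is a.a.s. a degree. So the acceptance probability is
$$\mathbb P\big(\mathrm{dist}(M/n,\mathbb Z)\le1/4\big)+o(1).$$

In the two regimes with $p\to0$, the variance of $M/n$ tends to zero. Its mean $(n-1)p$ diverges with increments tending to zero. The acceptance probability therefore has both $0$ and $1$ as limit points.

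For constant $p$, the acceptance probability is $g((n-1)p)+o(1)$, where
$$g(x)=\mathbb P\big(\mathrm{dist}(x+W,\mathbb Z)\le1/4\big),\qquad W\sim N(0,2p(1-p)).$$
The wrapped normal density strictly decreases on $[0,1/2]$, so $g$ is maximised only at integers. The sequence $(n-1)p$ has both $0$ and $p$ as limit points modulo $1$, so there is no limit.

**Part 4.** Take $p=1/2$, and accept if some node has $2d(v)=n$. This never happens for odd $n$. For even $n$ it happens a.a.s., since the in-degrees are independent and each equals $n/2$ with probability $\Theta(n^{-1/2})$.

**Part 5.** Either extension can express that exactly one node has maximum degree. For $p=c/n$ and $k=O(\log n)$, we have $\lambda_k\sim ne^{-c}c^k/k!$.

Choose $n=n_k$ so that $\lambda_k\to1$. Then a.a.s. no degree exceeds $k$ and many nodes have degree $k-1$. The property has probability tending to $e^{-1}$.

Choose instead $n=n_k$ so that $\lambda_k\sim\sqrt k$. Then a.a.s. no degree exceeds $k$ and many nodes have degree $k$. The probability now tends to $0$. ∎
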